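\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\dX}{d_{\mathcal X}}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\Rob}{\mathsf R}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{A Short Proof of the Last-Iterate Return Bound\\
for Robust Actor--Critic Learning}
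\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarantee for robust policy learning has to follow model, critic and actor
errors through a nonlinear Bellman equation. Huang, Kang, Shu and Ying obtained
such a guarantee for a diffusion-based actor--critic method under Wasserstein,
total variation, Kullback--Leibler and Pearson uncertainty. We give a shorter
proof of their last-iterate return theorem, for the same algorithm and sample
allocation. Convexity yields Bellman regularity for all four uncertainty sets
at once. A single stability estimate covers both model error and successor
sampling, and it reduces the minimax critic to a deterministic comparison. The
actor is handled by compactness, without quantitative score approximation. The
four return bounds become special cases of one inequality. As in the original
proof, the convergence rate of the nominal transition model is taken from
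earlier work.
\end{abstract}

\section{Introduction}
A policy trained by reinforcement learning is often deployed under dynamics
other than those that produced its data. Robust Markov decision processes
(MDPs) guard against this by scoring each policy under the least favorable
kernel near a nominal one. For rectangular neighborhoods, the score obeys a
Bellman equation \citep{Iyengar2005,Nilim2005}. \citet{Huang2026} study this
problem with continuous states and actions and an unknown nominal kernel. Their
method combines a diffusion model of the transitions, a minimax critic and a
diffusion actor. Their main result, Theorem~4.5, bounds the robust
suboptimality of the last policy for neighborhoods in Wasserstein distance,
total variation (TV), Kullback--Leibler (KL) divergence and Pearson $\chi^2$
divergence. The analysis comprises nineteen lemmas. It splits into cases
according to the uncertainty set for continuity, Bellman regularity, model error
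and target bias, and it develops localized oracle inequalities for both the
critic and the actor.

In this work, we derive that theorem from four lemmas. We use no lemma of
\citet{Huang2026}. Besides standard tools, our only input is the rate of
\citet{Chen2026} for the nominal transition model, which the original proof
also imports. It is substituted in the last step, into an inequality that holds
for an arbitrary fitted model.

\subsection{Contributions}
\begin{itemize}
\item We simplify the analysis of the critic. Bellman regularity follows from a
mixture argument that does not depend on the uncertainty set. The sets differ
only through a concave modulus, which bounds the model and sampling errors of a
target together. Because this bound controls the whole error of a target and
not only its bias, no variance cancellation is needed, and the triangle
inequality replaces the minimax oracle inequality.
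\item We simplify the analysis of the actor. The theorem needs only its uniform
consistency, which we obtain from an entropy inequality and the density of
networks in $L^2$. This removes the high-order derivative bounds, the
quantitative score approximation, the Bernstein localization and the
total-variation analysis of early stopping.
\end{itemize}

\subsection{Related work}
\paragraph{Robust learning.}
The algorithm and the theorem are due to \citet{Huang2026}. We keep the outline
of their argument, which is approximate policy iteration \citep{Bertsekas1996}
driven by uniform critic and actor errors. We also keep several of their
elementary steps: approximation by cones, interpolation from $L^2$ to
$L^\infty$, the large-radius caps, the properties of the score projection, and
the use of context smoothing to obtain bounds at every state. They apply the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality to TV and KL targets, and we
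extend its use to all four sets. Comparing risk functionals through
distribution functions is an established technique; see \citet{Liang2023}, and
\citet{Levy2020} on the bias of empirical robust objectives.

\paragraph{Value estimation.}
The difference-of-squares criterion goes back to \citet{Antos2008}.
\citet{Chen2026} and \citet{Cheng2026} instead minimize a plain squared residual
built from many generated successors, the latter for robust optimal values. Our
treatment of the minimax critic is in their spirit: when each target averages
many successors, the subtracted square is already small.

\paragraph{Generative policies.}
We use the denoising identity of \citet{Vincent2011} and the Girsanov comparison
familiar from \citet{Chen2023}. Our entropy inequality is an integrated form of
de Bruijn's identity; see \citet{Song2021}. \citet{Truong2026} also connects
universal approximation of scores with approximation of distributions.

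\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the setting and states the stability estimate.
Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} states
the guarantees, and Section~\ref{sec:conclusion} concludes. The Appendix
contains the proofs and the results quoted from the literature.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\X=[0,1]^{\dX}$, $\A=[0,1]^{\dA}$ and $d=\dX+\dA\ge2$, and write $z=(x,a)$.
We are given a reward $r:\X\times\A\to[0,\bar r]$, a discount $\gamma\in(0,1)$
and an initial law $\nu$. Put $B=\bar r/(1-\gamma)$. We abbreviate
$Pv=\int v\,dP$ and $(\pi Q)(x)=\int Q(x,a)\pi(da\mid x)$. Lipschitz constants
refer to the maximum norm unless stated otherwise. The letter $G$, with or
without decoration, denotes a fresh standard Gaussian vector, and $\Ot$ hides
polylogarithmic factors.

The class $\mathcal G(J,W,S,M)$ consists of ReLU networks with $J$ hidden
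layers, width at most $W$, and at most $S$ nonzero parameters, each of size at
most $M$. The H\"older ball of smoothness $s$ and radius $\Sigma$ on $U$ is
$H^s(U,\Sigma)$.

The folding map $\mathsf F(y)_j=\operatorname{dist}(y_j,2\mathbb Z)$ is
$1$-Lipschitz in each coordinate and fixes the unit cube. For $u\in[0,1]^p$ and
$0<s\le1$, the density of $\mathsf F(u+sG)$ is
\[
\mathsf k_s(y,u)=\prod_{j=1}^p\sum_{l\in\mathbb Z}
\bigl[\varphi_s(y_j-u_j+2l)+\varphi_s(y_j+u_j+2l)\bigr],
\]
where $\varphi_s$ is the $N(0,s^2)$ density. Thus $\mathsf k_s$ is symmetric,
continuous, positive, and at most $C_ps^{-p}$.

\subsection{Robust MDP}
Fix $D\in\{W_1,\TV,\KL,\chi^2\}$ and $\rho>0$, with $\rho\le1$ for TV. Here
$W_1$ has Euclidean cost, $\TV(q,P)=\sup_E|q(E)-P(E)|$, and $D(q,P)$ stands for
$\KL(q\Vert P)$ or $\int(dq/dP-1)^2dP$ in the last two cases. Each $D$ is
jointly convex and jointly weakly lower semicontinuous. For a law $P$ on $\X$
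and a Borel function $v:\X\to[0,B]$, set
\[
\Rob(P,v)=\inf\{qv:\ D(q,P)\le\rho\}\in[0,B],
\]
where $q$ ranges over laws on $\X$. Directly from the definition,
\begin{equation}\label{eq:monotone}
\Rob(P,v)-\Rob(P,v')\le\sup(v-v').
\end{equation}
Let $P_0$ be the nominal kernel. A kernel $P$ is admissible if
$D(P(\cdot\mid z),P_0(\cdot\mid z))\le\rho$ for all $z$. The robust return is
\[
J_D(\pi)=\inf_{P\text{ admissible}}\E_\nu^{\pi,P}\sum_{t\ge0}\gamma^tr(X_t,A_t).
\]

Put $\kappa_{W_1}=(1-\rho/\sqrt{\dX})_+$ and $\kappa_{\TV}=1-\rho$. For $s\ge0$,
define
\[
\omega_D(s)=
\begin{cases}
\min\{\kappa_D^2,s\},&D\in\{W_1,\TV\},\\[2pt]
\inf_{t>0}\bigl[\min\{1,\rho/t\}^2+e^{2t}s\bigr],&D=\KL,\\[2pt]
(1+\rho)\sqrt s,&D=\chi^2.
\end{cases}
\]
Each $\omega_D$ is nonnegative, nondecreasing and concave. Hence
$\omega_D(cs)\le c\,\omega_D(s)$ for $c\ge1$.

\begin{lemma}[Stability of robust expectations]\label{lem:stability}
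Let $P,P'$ be laws on $\X$, and let $P'_m$ be the empirical measure of $m$
independent draws from $P'$. For every continuous $v:\X\to[0,B]$,
\[
\E\,|\Rob(P'_m,v)-\Rob(P,v)|^2\le4B^2\,\omega_D\bigl(m^{-1}+\TV^2(P',P)\bigr).
\]
\end{lemma}

\subsection{Conditional diffusion models}\label{sec:cdm}
Consider a response $Y_0\in[0,1]^p$ and a context $x\in[0,1]^{p'}$. The forward
process $dY_t=-\frac12Y_t\,dt+dB_t$ has marginals $e^{-t/2}Y_0+\sigma_tG$, where
$\sigma_t^2=1-e^{-t}$. Given $\alpha>0$ and an integer resolution $N\ge2$, put
\[
\tau=4N^{-2\alpha/(\alpha\wedge1)},\qquad T=4\alpha\log N,\qquad I=[\tau,T-\tau].
\]
The score class $\mathcal F_N$ consists of the networks $s(t,y,x)$ in
$\mathcal G(J,W,S,M)$ whose input $y$ is clipped at a fixed multiple of
$\sqrt{\log N}$ and whose output is bounded on $I$ by a fixed multiple of
$\sqrt{\log N}/\sigma_t$. The budgets $J$ and $\log M$ have order $(\log N)^4$,
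$S$ has order $N^{p+p'}(\log N)^9$, and $W$ has order $N^{p+p'}$ up to
logarithms.

Given data $(x_j,y_j)$ with weights $w_j$, a score is fitted by minimizing
\begin{equation}\label{eq:denoise}
\sum_j\sum_{l=1}^{m'}w_j
\bigl\|s(t_l,e^{-t_l/2}y_j+\sigma_{t_l}G_l,x_j)+G_l/\sigma_{t_l}\bigr\|_2^2.
\end{equation}
The $m'\ge N^{p+p'+12\alpha+4\alpha/(\alpha\wedge1)}$ auxiliary pairs
$(t_l,G_l)$ are independent of each other and of the data, with $t_l$ uniform on
$I$. The sampler starts from $N(0,I_p)$, runs the Euler scheme with drift
$y/2+s(t,y,x)$ and unit noise from $t=T-\tau$ down to $t=\tau$, and applies
$\mathsf F$. Its deterministic grid has mesh $\Delta\le1$.

\section{Methodology}\label{sec:method}
This section recalls the algorithm of \citet{Huang2026}. A nominal model
$\widehat P$ is fitted once, with unit weights, to $n_x$ independent transitions
of $P_0$ whose state--action pairs have law $\mu_{\rm off}$. Starting from
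$\pi_0$, round $k=0,\dots,K-1$ uses fresh samples to produce a critic
$\widehat Q_k$ and a policy $\pi_{k+1}$.

\subsection{Robust critic estimation}
The queries $Z_1,\dots,Z_n$ are the state--action pairs at a fixed time
$t_{\rm obs}\ge1$ of independent nominal rollouts of $\pi_k$. Their law is
$\mu_k$. Let $\widetilde P_i$ be the empirical measure of $m$ independent draws
from $\widehat P(\cdot\mid Z_i)$. Let $A_k(y,\zeta)\sim\pi_k(\cdot\mid y)$ be
the policy sampler, and draw an independent bank of noises
$\zeta_1,\dots,\zeta_m$. The targets are
\[
Y_i(Q)=r(Z_i)+\gamma\Rob(\widetilde P_i,\widetilde V_Q),\qquad
\widetilde V_Q(y)=\frac1m\sum_{j=1}^mQ\bigl(y,A_k(y,\zeta_j)\bigr),
\]
and they are evaluated through the dual formulas in Appendix~\ref{app:aux}.
Write $\|\cdot\|_n$ for the root mean square over the $n$ queries. The critic is
\begin{equation}\label{eq:critic}
\widehat Q_k\in\operatorname*{arg\,min}_{Q\in\mathcal Q}\max_{O\in\mathcal O}
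\bigl[\|Q-Y(Q)\|_n^2-\|O-Y(Q)\|_n^2\bigr].
\end{equation}

\subsection{Conditional diffusion policy improvement}
Let $\epsilon\in(0,1)$, $\lambda\in(0,1]$ and
$\eta=\epsilon(1+B/\lambda)^{-1/2}$. Draw $X$ uniformly from $\X$ and $A$ from
$\pi_k(\cdot\mid X)$, and form
\[
w=e^{\widehat Q_k(X,A)/\lambda},\qquad
(X^\eta,A^\eta)=\mathsf F\bigl((X,A)+\eta G\bigr).
\]
Let $q_k$ be the density of $(X^\eta,A^\eta)$ under the tilted probability
$w\,d\mathbb P/\E w$, given $\pi_k$ and $\widehat Q_k$. The actor minimizes
\eqref{eq:denoise} for $m$ independent copies of $(X^\eta,A^\eta,w)$ over the
scores $\Pi s$, $s\in\mathcal F_N$. Here $\Pi s(t,y,x)$ is the Euclidean
projection of $s(t,y,x)$ onto the cube
\[
H_{t,y}=\{(e^{-t/2}a-y)/\sigma_t^2:\ a\in\A\}.
\]
Denote the law of the resulting sampler by $\widehat\pi_{k+1}$. At state $x$,
the policy $\pi_{k+1}$ plays a uniform action with probability $\epsilon$.
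Otherwise it draws $U=\mathsf F(x+\epsilon G)$ and
$A'\sim\widehat\pi_{k+1}(\cdot\mid U)$, and plays $\mathsf F(A'+\epsilon G')$.

\section{Theoretical guarantees}\label{sec:theory}
We first list the conditions, all of which are imposed in Theorem~4.5 of
\citet{Huang2026}. We then state the critic and actor bounds and combine them.

\begin{assumption}[Transition regularity]\label{ass:reg}
The reward is $L_r$-Lipschitz, and $P_0$ has a density $p_0$ on $\X$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $0<p_-\le p_0\le p_+$;
\item $p_0\in H^\alpha([0,1]^{\dX+d},\Sigma)$;
\item for some $a_0\in(0,1/2)$, its restriction to $y\notin[a_0,1-a_0]^{\dX}$
extends to an element of $H^{3\alpha+2}([-1,1]^{\dX}\times[0,1]^d,\Sigma_0)$;
\item its $z$-derivatives up to order $\lfloor6\alpha+3\rfloor+1$ exist and are
bounded.
\end{enumerate}
In particular, $p_0(y\mid\cdot)$ is $L_p$-Lipschitz for some $L_p$ and all $y$.
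\end{assumption}

\begin{assumption}[Coverage and samplers]\label{ass:cov}
The law $\mu_{\rm off}$ has density at least $c_{\rm off}>0$. The density of
$\pi_0$ lies between $\epsilon$ and a fixed constant. Given the past,
$\E\Lip(A_k(\cdot,\zeta))^2\le L_\pi^2$ for a deterministic $L_\pi$, with the
Euclidean norm on actions.
\end{assumption}

For $k\ge1$ the sampler is a finite composition of Lipschitz maps whose
constants are controlled by $N$ and the grid. Hence $L_\pi$ can be fixed before
$m$.

\paragraph{Critic classes.}
Fix $L_0\ge\max\{1,B,L_r+3\gamma BL_p/p_-\}$, and let $\mathcal L$ be the set of
$L_0$-Lipschitz functions $\X\times\A\to[0,B]$. Take
$\mathcal Q=\mathcal O=\mathcal L\cap\mathcal G(J,W,S,L_0)$ with
$J\asymp\log n$, $W\asymp n^{d/(d+2)}$ and $S\asymp n^{d/(d+2)}(\log n)^3$, the
leading constants being sufficiently large.

\paragraph{Finite-sample allocation.}
Let $n,n_x\ge3$, with $n$ such that $\epsilon<1$ below, and take
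\[
\epsilon^{d+3}=n^{-2/(d+2)}(\log n)^5,\qquad\lambda=\frac\epsilon{\log n},\qquad
K=\left\lceil\frac{2\log n}{(d+2)(d+3)\log(1/\gamma)}\right\rceil.
\]
Choose the actor resolution $N$, its mesh $\Delta$, and then $m$, so that
\begin{gather}
C_\star N^{-2\alpha}(\log N)^{19}\le\epsilon^{\dX+2},\qquad
C_N\Delta\le N^{-2\alpha}(\log N)^{19},\label{eq:allocN}\\
m\ge\max\{n,N^{d+2\alpha}\},\qquad
m^{-1}\log(2+L_\pi)\le\epsilon^{d+3}.\label{eq:allocm}
\end{gather}
As in \citet{Huang2026}, $C_\star=C_\star(\epsilon,\lambda)$ and $C_N$ are
finite deterministic constants furnished by the proof; see
Remark~\ref{rem:constants}.

Constants in $\lesssim$ may depend on the dimensions, $B$, $L_0$, and the fixed
constants in the assumptions and architectures. They do not depend on $n$, $m$,
$n_x$, $k$, $\rho$ or $L_\pi$, nor otherwise on $\gamma$. Write
\[
\mathcal E=\E\int\TV^2\bigl(\widehat P(\cdot\mid z),P_0(\cdot\mid z)\bigr)
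\mu_{\rm off}(dz),\qquad
\Omega=\omega_D\bigl(m^{-1}+\epsilon^{-\dA}\mathcal E\bigr),
\]
and define $(\mathcal Sv)(z)=r(z)+\gamma\Rob(P_0(\cdot\mid z),v)$.

\begin{lemma}[Bellman regularity]\label{lem:bellman}
For every Borel $v:\X\to[0,B]$, we have $\mathcal Sv\in\mathcal L$.
\end{lemma}

By this lemma and \eqref{eq:monotone}, the maps
$\mathcal B_kQ=\mathcal S(\pi_kQ)$ and $Q\mapsto\mathcal S(\max_aQ)$ are
$\gamma$-contractions of the complete space $(\mathcal L,\|\cdot\|_\infty)$. Let
$Q_k$ and $Q^\star$ be their fixed points.

\begin{lemma}[Uniform critic error]\label{lem:critic}
Under the conditions above, in every round,
\[
\E\|\widehat Q_k-Q_k\|_\infty
\lesssim\frac{\epsilon+(\Omega/\epsilon)^{1/(d+2)}}{1-\gamma}.
\]
\end{lemma}

\begin{lemma}[Nearly greedy actor]\label{lem:actor}
There are finite constants $C_\star(\epsilon,\lambda)$ and $C_N$ such that,
under the allocation above, in every round,
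\begin{gather}
\E\int_\X W_1^2\bigl(\widehat\pi_{k+1}(\cdot\mid u),q_k(\cdot\mid u)\bigr)\,du
\le\dA\,\epsilon^{\dX+2},\label{eq:accuracy}\\
\E\sup_x\Bigl[\max_a\widehat Q_k(x,a)-(\pi_{k+1}\widehat Q_k)(x)\Bigr]
\lesssim\epsilon.\label{eq:greedy}
\end{gather}
\end{lemma}

\begin{theorem}[Last-iterate robust return]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:cov} hold, use the classes and
allocation above, and put
$\mathfrak R=(1-\gamma)^3\,\E[\sup_\pi J_D(\pi)-J_D(\pi_K)]$. For any nominal
model $\widehat P$ fitted before the first round,
\begin{equation}\label{eq:main}
\mathfrak R\lesssim\epsilon+
\Bigl[\epsilon^{-1}\omega_D\bigl(m^{-1}+\epsilon^{-\dA}\mathcal E\bigr)\Bigr]^{1/(d+2)}.
\end{equation}
Let $\Lambda=n^{2/[(d+2)^2(d+3)]}$ and $\beta=\alpha/(\dX+d+2\alpha)$. For the
diffusion model $\widehat P$ tuned as in \ref{aux:model} of
Appendix~\ref{app:aux}, the following bounds hold.

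\smallskip\noindent\textup{(i), (ii)} $D=W_1$ or $D=\TV$.
\[
\mathfrak R=\Ot\bigl(n^{-2/[(d+2)(d+3)]}\bigr)
+\Ot\Bigl(\Lambda\min\bigl\{\kappa_D^{2/(d+2)},\,
\Lambda^{\dA}n_x^{-2\beta/(d+2)}\bigr\}\Bigr).
\]
\textup{(iii)} $D=\KL$.
\begin{align*}
\mathfrak R&=\Ot\bigl(n^{-2/[(d+2)(d+3)]}\bigr)
+\Ot\bigl(\Lambda^{\dA+1}n_x^{-\beta/(d+2)}\bigr)\\
&\quad+\mathcal O\biggl(\Lambda\Bigl(\frac\rho{\rho+\log m}\Bigr)^{2/(d+2)}
+\Lambda\Bigl(\frac\rho{\rho+\log n_x}\Bigr)^{2/(d+2)}\biggr).
\end{align*}
\textup{(iv)} $D=\chi^2$.
\[
\mathfrak R=(1+\rho)^{1/(d+2)}\Bigl[\Ot\bigl(n^{-2/[(d+2)(d+3)]}\bigr)
+\Ot\bigl(\Lambda^{(\dA+2)/2}n_x^{-\beta/(d+2)}\bigr)\Bigr].
\]
\end{theorem}

\begin{corollary}[A rate in $n$ alone]\label{cor:rate}
Fix $\gamma$ and $\rho$. Suppose that
$n_x^\beta\gtrsim n^{(2d+\dA+6)/[(d+2)(d+3)]}$ if $D\ne\KL$, and that
$\min(m,n_x)\gtrsim\exp(n^{1/(d+2)})$ if $D=\KL$. Then
$\mathfrak R=\Ot(n^{-2/[(d+2)(d+3)]})$.
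\end{corollary}

\begin{remark}
Bounds (i)--(iv) are those of Theorem~4.5 in \citet{Huang2026}, with one
nonnegative term in $m$ deleted from each. They therefore imply that theorem.
The power of $1+\rho$ in (iv) also arises from their Lemma~B.2, and they leave
it in the implied constant. Corollary~\ref{cor:rate} is their Corollary~4.6.
\end{remark}

\begin{remark}\label{rem:constants}
\citet{Huang2026} take for $C_\star$ and $C_N$ the unspecified constants of an
estimate
$\E\int\TV^2(\widehat\pi_{k+1},q_k)\,du\le C_\star N^{-2\alpha}(\log N)^{19}$.
The dependence of $C_\star$ on $\epsilon$ and $\lambda$ is not quantified, so
their rule for $N$ says that $N$ exceeds a threshold depending on these two
parameters. This is why consistency of the actor suffices. We construct such
constants directly. The theorem also holds for any constants that make their
estimate valid: in that case \eqref{eq:accuracy} is immediate from
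\eqref{eq:allocN} and $W_1\le\sqrt{\dA}\TV$, and the constants are used only to
obtain \eqref{eq:accuracy}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The return bound of \citet{Huang2026} rests on convexity of the uncertainty
sets, one modulus of continuity for robust expectations, and uniform consistency
of the actor. Their on-policy $L^2$ rates for the critic and their
total-variation rate for the actor are separate results, which we neither use
nor reprove. An explicit bound on the actor resolution in terms of $n$ is not
provided by either proof.

\appendix
\section*{Appendix}
Appendix~\ref{app:stability} treats robust expectations,
Appendix~\ref{app:critic} the critic, Appendix~\ref{app:actor} the actor, and
Appendix~\ref{app:main} the return. The quoted results
\ref{aux:dual}--\ref{aux:model} are stated in Appendix~\ref{app:aux}.

\section{Proof of Lemma~\ref{lem:stability}}\label{app:stability}
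For each $D$, the robust expectation is controlled by an increasing
one-parameter family of test functions. The DKW inequality applies to any such
family.

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
For $u\ge0$, let $f_u=\psi_u/B$ if $D\in\{W_1,\TV\}$, with $\psi_u$ as in
\eqref{eq:dualT}, and let $f_u=\mathbf 1\{v\le u\}$ otherwise. In both cases
$f_u(x)\in[0,1]$ is nondecreasing and right-continuous in $u$. Put
$\delta=\sup_u|P'_mf_u-Pf_u|$.

Attach an independent uniform variable $U_i\in[0,1]$ to each draw $X_i$, and let
$\Theta_i=\inf\{u\ge0:f_u(X_i)\ge U_i\}\in[0,\infty]$. Then
$f_u(X_i)=\mathbb P(\Theta_i\le u\mid X_i)$. Conditional Jensen and
\ref{aux:dkw}, applied to the $\Theta_i$, give
$\E\sup_u|P'_mf_u-P'f_u|^2\le1/m$. Hence $\E\delta^2\le2/m+2\TV^2(P',P)$. By
concavity of $\omega_D$, it remains to prove the pathwise bound
\begin{equation}\label{eq:pathwise}
\Gamma^2\le2B^2\omega_D(\delta^2),\qquad
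\Gamma:=|\Rob(P'_m,v)-\Rob(P,v)|.
\end{equation}

For $W_1$ and TV, \eqref{eq:dualT} gives $\Gamma\le B\delta$. Moving a fraction
$1-\kappa_D$ of the mass to a minimizer of $v$ is feasible from any center. Thus
both robust values lie in $[\min v,\min v+\kappa_DB]$, and $\Gamma\le\kappa_DB$.

In the other two cases, let $(V,V')$ be the quantile coupling of the laws of $v$
under the two centers, with expectation $\mathsf E$. The distribution functions
differ by at most $\delta$, so $\mathsf E|V-V'|\le B\delta$. For $\chi^2$,
\eqref{eq:dualC} and the triangle inequality in $L^2$ give
$\Gamma^2\le(1+\rho)\mathsf E|V-V'|^2\le(1+\rho)B^2\delta$. For KL, H\"older's
inequality gives, for $u,s>0$,
\[
(u+s)\log\mathsf Ee^{-V'/(u+s)}
\le u\log\mathsf Ee^{-V/u}+s\log\mathsf Ee^{|V-V'|/s}.
\]
By \eqref{eq:dualK} and symmetry, $\Gamma\le s\rho+s\log\mathsf Ee^{|V-V'|/s}$.
Take $s=B/t$. Convexity gives $\mathsf Ee^{t|V-V'|/B}\le1+(e^t-1)\delta$. Since
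$e^t-1\le te^t$ and $\Gamma\le B$, we obtain
$\Gamma\le B(\min\{1,\rho/t\}+e^t\delta)$ for every $t>0$. This proves
\eqref{eq:pathwise}.
\end{proof}

\section{Proof of Lemmas~\ref{lem:bellman} and~\ref{lem:critic}}\label{app:critic}
We begin with the mixture argument, which places every Bellman image in
$\mathcal L$.

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
Clearly $0\le\mathcal Sv\le\bar r+\gamma B=B$. For $z\ne z'$, let
$P=P_0(\cdot\mid z)$, $P'=P_0(\cdot\mid z')$ and
$\theta=L_p\|z-z'\|_\infty/p_-$. It suffices to show that
$\Rob(P',v)\le\Rob(P,v)+\theta B$, and we may assume $\theta<1$. The density
bounds give $P'\ge(1-\theta)P$, so $P'=(1-\theta)P+\theta P''$ for some law
$P''$. If $D(q,P)\le\rho$, then $q'=(1-\theta)q+\theta P''$ satisfies
$D(q',P')\le\rho$ by joint convexity, and $q'v\le qv+\theta B$.
\end{proof}

The next proof uses an elementary maximal inequality. For $j\le M$, let
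$\bar U_j$ be an average of $n$ i.i.d.\ variables in $[0,b]$ with mean $u_j$.
Then
\begin{equation}\label{eq:relative}
\E\max_j(\bar U_j-2u_j)\le\frac{b\log M}n,\qquad
\E\max_j(u_j/2-\bar U_j)\le\frac{b\log M}n.
\end{equation}
Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, so each difference $T_j$
in \eqref{eq:relative} has $\E e^{nT_j/b}\le1$. Jensen's inequality then gives
$\exp(n\E\max_jT_j/b)\le M$.

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Put $h=n^{-1/(d+2)}$, so that $h^{-d}/n=h^2\le\epsilon^{d+3}$. By
\ref{aux:nets}, there is an $h$-net $\mathcal N\subset\mathcal L$ with
$\log|\mathcal N|\lesssim h^{-d}$. Define
\[
e_Q=Q-\mathcal B_kQ,\qquad
\xi=\max_{Q\in\mathcal N}\|Y(Q)-\mathcal B_kQ\|_n.
\]
By \eqref{eq:monotone}, $\|e_Q-e_{Q'}\|_\infty\le2\|Q-Q'\|_\infty$, and
$\|Y(Q)-\mathcal B_kQ\|_n\le\xi+2h$ for every $Q\in\mathcal L$. The query state
has density in $[p_-,p_+]$, and $\pi_k$ has density between $\epsilon$ and
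$C\epsilon^{-\dA}$. Therefore
\begin{equation}\label{eq:design}
p_-\epsilon\,dz\le\mu_k(dz)\lesssim\epsilon^{-\dA}\mu_{\rm off}(dz).
\end{equation}

\emph{The empirical residual.}
For $f\in\mathcal L$ and a grid $\mathcal V$ of mesh $h$, the function
\[
z\mapsto\min\Bigl\{B,\ \min_{z'\in\mathcal V}[f(z')+L_0\|z-z'\|_\infty]\Bigr\}
\]
belongs to $\mathcal L$ and lies between $f$ and $f+2L_0h$. Binary trees of
maxima and minima realize it as a ReLU network of depth $O(\log n)$ and size
$O(h^{-d})$, with parameters bounded by $L_0$. Thus we can choose
$Q^\circ\in\mathcal Q$ within $2L_0h$ of $Q_k$ and, by Lemma~\ref{lem:bellman},
$O^\circ\in\mathcal O$ within $2L_0h$ of $\mathcal B_k\widehat Q_k$. Comparing
$\widehat Q_k$ with $Q^\circ$ in \eqref{eq:critic}, and using $e_{Q_k}=0$, gives
\[
\|\widehat Q_k-Y(\widehat Q_k)\|_n^2
\le\|O^\circ-Y(\widehat Q_k)\|_n^2+\|Q^\circ-Y(Q^\circ)\|_n^2
\lesssim(h+\xi)^2.
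\]
Hence $\|e_{\widehat Q_k}\|_n\lesssim h+\xi$. Given the past, apply the second
bound in \eqref{eq:relative} to $e_Q(Z_i)^2$, $Q\in\mathcal N$. Passing through
the net point nearest to $\widehat Q_k$, we find
\begin{equation}\label{eq:residual}
\E\|e_{\widehat Q_k}\|_{L^2(\mu_k)}^2\lesssim h^2+\E\xi^2.
\end{equation}

\emph{The targets.}
Let
$U_i(Q)=|\Rob(\widetilde P_i,\widetilde V_Q)-\Rob(P_0(\cdot\mid Z_i),\widetilde V_Q)|^2$.
By \eqref{eq:monotone},
\[
\xi^2\le2\max_{Q\in\mathcal N}\frac1n\sum_{i=1}^nU_i(Q)
+2\max_{Q\in\mathcal N}\|\widetilde V_Q-\pi_kQ\|_\infty^2.
\]
Given the past and the bank, $\widetilde V_Q$ is a fixed continuous function and
the $U_i(Q)$ are i.i.d.\ in $[0,B^2]$. By Lemma~\ref{lem:stability}, their mean
is at most
\[
4B^2\int\omega_D\Bigl(m^{-1}
+\TV^2\bigl(\widehat P(\cdot\mid z),P_0(\cdot\mid z)\bigr)\Bigr)\mu_k(dz),
\]
whatever $Q$ is. By \eqref{eq:relative}, concavity of $\omega_D$ and
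\eqref{eq:design}, the first maximum has expectation $\lesssim h^2+\Omega$.

The function $\widetilde V_Q-\pi_kQ$ has Lipschitz constant at most
$L_0(2+L_\pi+\ell)$, where $\ell=m^{-1}\sum_j\Lip(A_k(\cdot,\zeta_j))$ and
$\E\ell^2\le L_\pi^2$. Restricting it to a state grid of mesh $h/(1+L_\pi)$
therefore costs $O(h^2)$ in mean square, simultaneously for all $Q$. At each
grid point it is a centered average of $m$ bounded, conditionally i.i.d.\
variables. By \ref{aux:max} and \eqref{eq:allocm}, the second maximum has
expectation
\[
\lesssim h^2+m^{-1}\bigl[h^{-d}+\log(2+L_\pi)\bigr]\lesssim\epsilon^{d+3}.
\]
So the right side of \eqref{eq:residual} is $\lesssim\epsilon^{d+3}+\Omega$.

\emph{The supremum norm.}
The function $e=e_{\widehat Q_k}$ is $2L_0$-Lipschitz, and $\|e\|_\infty\le L_0$.
Thus $|e|\ge\|e\|_\infty/2$ on a subcube of side $\|e\|_\infty/(4L_0)$, and
\eqref{eq:design} gives
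$\epsilon\|e\|_\infty^{d+2}\lesssim\|e\|_{L^2(\mu_k)}^2$. By Jensen's inequality,
$\E\|e\|_\infty\lesssim\epsilon+(\Omega/\epsilon)^{1/(d+2)}$. Finally,
$(1-\gamma)\|\widehat Q_k-Q_k\|_\infty\le\|e\|_\infty$ by contraction.
\end{proof}

\section{Proof of Lemma~\ref{lem:actor}}\label{app:actor}
We first prove \eqref{eq:accuracy} and then deduce \eqref{eq:greedy} from it.
Throughout, we condition on the history that determines $\pi_k$ and
$\widehat Q_k$.

\begin{proof}[Proof of \eqref{eq:accuracy}]
Fix $\epsilon$ and $\lambda$. We show that the left side of \eqref{eq:accuracy}
tends to zero as $N\to\infty$, uniformly over histories, sample sizes
$m\ge N^{d+2\alpha}$ and meshes allowed by \eqref{eq:allocN}. Then
\eqref{eq:accuracy} holds for all $N\ge N_0(\epsilon,\lambda)$, and it is enough
to take $C_\star$ so large that \eqref{eq:allocN} excludes $2\le N<N_0$.

The target $q_k$ belongs to the set $\mathcal C$ of mixtures of the densities
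$\mathsf k_\eta(\cdot,z)$, $z\in[0,1]^d$. Since $\log\mathsf k_\eta$ is uniformly
continuous, the functions $\log q$, $q\in\mathcal C$, are uniformly bounded and
equicontinuous. By Arzel\`a--Ascoli, they are totally bounded in the supremum
norm.

For $q\in\mathcal C$, let $\E_q$ refer to the forward process with
$(X,Y_0)\sim q$, and set
\[
\|f\|_{q,N}^2=\int_I\E_q\|f(t,Y_t,X)\|_2^2\,dt.
\]
Writing $Y_t=e^{-t/2}Y_0+\sigma_tG$, the conditional score is
$s^q(t,y,x)=\E_q[-G/\sigma_t\mid Y_t=y,X=x]$. The cube $H_{t,Y_t}$ contains the
label $-G/\sigma_t$, and hence also $s^q$. Its side is
$1/(2\sinh(t/2))\le1/t$, and projection onto it does not increase distances.

We shall use the entropy inequality
\begin{equation}\label{eq:entropy}
\int_0^\infty\E_q\|(s^q-s^{q'})(t,Y_t,X)\|_2^2\,dt
\le2\,\E_q\KL\bigl(q(\cdot\mid X)\Vert q'(\cdot\mid X)\bigr).
\end{equation}
It holds for $q'\in\mathcal C$, and for $q'(\cdot\mid x)=N(0,I_{\dA})$, whose
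score is $-y$. To see this, fix $x$ and a compact time interval in $(0,\infty)$.
By data processing, the divergence between the two forward path laws on this
interval is at most that between the initial laws. Reverse time, apply
\ref{aux:girsanov}, and let the interval increase.

\emph{Approximation.}
Put $a_N(q)=\inf_{s\in\mathcal F_N}\|\Pi s-s^q\|_{q,N}$. Fix $q\in\mathcal C$ and
$\delta>0$. By the Gaussian case of \eqref{eq:entropy}, $s^q$ is square
integrable over $0<t<1/\delta$. By \ref{aux:hornik}, some bounded ReLU network
$\phi$ satisfies $\int_0^{1/\delta}\E_q\|\phi-s^q\|_2^2\,dt\le\delta$. For large
$N$, the network $\phi$ with clipped input, padded with identity layers, lies in
$\mathcal F_N$. These clipped networks converge to $\phi$ boundedly and
pointwise. After projection, times $t>1/\delta$ contribute at most
$\int_{1/\delta}^\infty\dA t^{-2}dt=\dA\delta$. Thus
$\limsup_Na_N(q)^2\le(1+\dA)\delta$, and so $a_N(q)\to0$.

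If $\|\log q-\log q'\|_\infty\le\delta$, then $q\le e^\delta q'$, and the right
side of \eqref{eq:entropy} is at most $2\KL(q\Vert q')\le2\delta$. Hence
\[
a_N(q)\le e^{\delta/2}a_N(q')+\sqrt{2\delta}.
\]
Total boundedness now gives $\sup_{q\in\mathcal C}a_N(q)\to0$.

\emph{Estimation.}
Let $q=q_k$, and let $\widehat L(s)$ be the criterion \eqref{eq:denoise} at
$\Pi s$, multiplied by $|I|/(mm')$. Since $s^q$ is the conditional mean of the
label, $L(s):=\E\widehat L(s)$ equals $(\E w)\|\Pi s-s^q\|_{q,N}^2$ plus a term
free of $s$. As $w\ge1$, the minimizer $\widehat s$ satisfies
\begin{equation}\label{eq:erm}
\|\Pi\widehat s-s^q\|_{q,N}^2
\le a_N(q)^2+2\sup_{s\in\mathcal F_N}|\widehat L(s)-L(s)|.
\end{equation}
By the properties of the projection, the loss
$\ell_s=\|\Pi s+G/\sigma_t\|_2^2$ obeys
\[
\ell_s\lesssim(\log N+\|G\|_2^2)/\sigma_t^2,\qquad
|\ell_s-\ell_{s'}|\lesssim\|s-s'\|_\infty/\tau\qquad(t\in I).
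\]
Replace $\mathcal F_N$ by a $(\tau/N)$-net, whose log-cardinality is $\Ot(N^d)$
by \ref{aux:nets}. Apply \ref{aux:max} first to the auxiliary pairs given the
data, using $\sigma_t^{-2}\lesssim1/\tau$. Then apply it to the data, with the
loss integrated over $(t,G)$, using
$\int_I\sigma_t^{-2}dt\lesssim\log N$. Since $w\le e^{B/\lambda}$ and
$m'\ge N^{d+12\alpha}/\tau^2$, this gives
\[
\E\sup_{s\in\mathcal F_N}|\widehat L(s)-L(s)|
\le e^{B/\lambda}\,\Ot\biggl(\frac1N+\frac1\tau\sqrt{\frac{N^d}{m'}}
+\sqrt{\frac{N^d}m}\biggr)
=e^{B/\lambda}\,\Ot\bigl(N^{-(\alpha\wedge1)}\bigr),
\]
where only powers of $\log N$ are hidden. So the left side of \eqref{eq:erm}
tends to zero in mean, uniformly.

\emph{Sampling.}
Condition on $\widehat s$, and let $b=y/2+\Pi\widehat s$. The networks in
$\mathcal F_N$ are uniformly bounded and uniformly Lipschitz on $I$. Hence, for
some $c_N$ and all $t,t'\in I$,
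\[
\|b(t,y,x)-b(t',y',x)\|_2\le c_N\bigl[\|y-y'\|_2+|t-t'|(1+\|y\|_2)\bigr].
\]
Let $t^+$ be the first grid time above $t$. The forward process has
$\E_q\|Y_t\|_2^2\lesssim1$ and $\E_q\|Y_t-Y_{t^+}\|_2^2\lesssim\Delta$. Thus
there is a constant, which we take as $C_N$, such that
\[
\int_I\E_q\|b(t,Y_t,X)-b(t^+,Y_{t^+},X)\|_2^2\,dt\le C_N\Delta.
\]
By convexity of KL and the formula for Gaussian laws, the conditional law of
$Y_{T-\tau}$ has divergence $O(e^{-T})$ from $N(0,I_{\dA})$. Apply
\ref{aux:girsanov} to the reversed forward process and the interpolated Euler
scheme. With $q_\tau(\cdot\mid x)$ the conditional law of $\mathsf F(Y_\tau)$,
data processing yields
\[
\E_q\KL\bigl(q_\tau(\cdot\mid X)\Vert\widehat\pi_{k+1}(\cdot\mid X)\bigr)
\le O(e^{-T})+\|\Pi\widehat s-s^q\|_{q,N}^2+C_N\Delta.
\]
The right side tends to zero in mean, uniformly. On $\A$, Pinsker's inequality
gives $W_1^2\le\dA\KL/2$. Moreover,
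$W_1(q_\tau(\cdot\mid x),q(\cdot\mid x))\lesssim\sqrt\tau$, by coupling
$\mathsf F(Y_\tau)$ with $Y_0$. The density of $X$ under $q$ is at least
$\min\mathsf k_\eta>0$, so the convergence also holds for Lebesgue measure on
$\X$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:greedy}]
Write $Q=\widehat Q_k$ and $g(x,a)=\max_{a'}Q(x,a')-Q(x,a)$. This function is
$2L_0$-Lipschitz with values in $[0,B]$. Fix $u\in\X$, and let $\E_u$ refer to
$X=\mathsf F(u+\eta G)$ and $A\sim\pi_k(\cdot\mid X)$. By symmetry of
$\mathsf k_\eta$, this is the law of a training pair given $X^\eta=u$. Tilting it
by $w$ therefore gives $A^\eta$ the law $q_k(\cdot\mid u)$.

Let $Q_{\max}=\max_aQ(u,a)$, $c=L_0\eta/\lambda$ and
$\Phi=\E e^{c\|G\|_\infty}\le2\dX e^{c^2/2}$. For every $a$ we have
$|Q(X,a)-Q(u,a)|\le\lambda c\|G\|_\infty$. Also $\pi_k(da\mid X)\ge\epsilon\,da$,
and $Q(u,\cdot)\ge Q_{\max}-L_0\lambda$ on a subcube of side $\lambda$. Using
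$\E e^{-c\|G\|_\infty}\ge1/\Phi$, we obtain
\[
\E_u\bigl[we^{g(u,A)/\lambda}\bigr]\le e^{Q_{\max}/\lambda}\Phi,\qquad
\E_uw\ge\epsilon\lambda^{\dA}e^{-L_0}e^{Q_{\max}/\lambda}/\Phi.
\]
Jensen's inequality under the tilted law gives
\[
\frac{\E_u[w\,g(u,A)]}{\E_uw}
\le\lambda\log\frac{e^{L_0}\Phi^2}{\epsilon\lambda^{\dA}}
\lesssim\lambda\log n+\frac{\eta^2}\lambda\lesssim\epsilon,
\]
because $\eta^2/\lambda=\epsilon^2/(\lambda+B)$. Replacing $A$ by $A^\eta$ costs
$O(\eta)$. So $(q_kg)(u)\lesssim\epsilon$ for every $u$.

Uniform exploration and the two perturbations in the definition of $\pi_{k+1}$
each change the mean of $g$ by $O(\epsilon)$. With
$f(u)=W_1(\widehat\pi_{k+1}(\cdot\mid u),q_k(\cdot\mid u))$, it follows that for
every $x$,
\[
(\pi_{k+1}g)(x)\lesssim\epsilon+\int\mathsf k_\epsilon(u,x)f(u)\,du
\lesssim\epsilon+\epsilon^{-\dX/2}\|f\|_{L^2(\X)}.
\]
The last step uses Cauchy--Schwarz and
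$\mathsf k_\epsilon\lesssim\epsilon^{-\dX}$. Now take the supremum over $x$ and
apply \eqref{eq:accuracy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}
We insert Lemmas~\ref{lem:critic} and~\ref{lem:actor} into the recursion of
approximate policy iteration, and then evaluate the modulus $\omega_D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_k=\pi_kQ_k$ and $V^\star=\max_aQ^\star$, so that $Q_k=\mathcal SV_k$ and
$Q^\star=\mathcal SV^\star$. Every admissible $P$ satisfies
$r+\gamma PV_K\ge Q_K$. Telescoping along a trajectory of $\pi_K$ gives
$J_D(\pi_K)\ge\nu V_K$. The set $\{(z,q):D(q,P_0(\cdot\mid z))\le\rho\}$ is
closed, and $q\mapsto qV^\star$ is weakly continuous. By \ref{aux:select}, some
admissible kernel $P^\star$ satisfies
$r+\gamma P^\star V^\star=Q^\star\le V^\star$. Telescoping under $P^\star$ gives
$J_D(\pi)\le\nu V^\star$ for every policy, including history-dependent ones.
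Hence
\[
\sup_\pi J_D(\pi)-J_D(\pi_K)\le\sup(V^\star-V_K).
\]

Put $b_k=\sup(\max_aQ_k-\pi_{k+1}Q_k)$ and $u_k=\sup(\max_aQ_k-V_{k+1})$. By
\eqref{eq:monotone} and $V_k\le\max_aQ_k$,
\[
u_k\le b_k+\sup(Q_k-Q_{k+1})\le b_k+\gamma\sup(V_k-V_{k+1})\le b_k+\gamma u_k.
\]
Consequently,
\[
\sup(V^\star-V_{k+1})\le\sup(Q^\star-Q_k)+u_k
\le\gamma\sup(V^\star-V_k)+\frac{b_k}{1-\gamma},
\]
and $\E\sup(V^\star-V_K)\le B\gamma^K+(1-\gamma)^{-2}\max_{k<K}\E b_k$. The
choice of $K$ gives $\gamma^K\le\epsilon$. Replacing $Q_k$ by $\widehat Q_k$
changes $b_k$ by at most $2\|\widehat Q_k-Q_k\|_\infty$. Lemmas~\ref{lem:critic}
and~\ref{lem:actor} now yield \eqref{eq:main}.

For the four cases, note that $m^{-1}\le m^{-1/2}\le\epsilon^{d+3}$, since
$m\ge n$ and $d\ge2$. For KL, choose $e^{2t}=\min\{m^{1/2},n_x^\beta\}$ in the
definition of $\omega_D$, and use $\min\{1,\rho/t\}\le2\rho/(\rho+t)$. We obtain
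\[
\Omega\lesssim
\begin{cases}
\epsilon^{d+3}+\min\{\kappa_D^2,\epsilon^{-\dA}\mathcal E\},&D\in\{W_1,\TV\},\\[3pt]
\epsilon^{d+3}+\epsilon^{-\dA}n_x^\beta\mathcal E
+\bigl(\frac\rho{\rho+\log m}\bigr)^2+\bigl(\frac\rho{\rho+\log n_x}\bigr)^2,
&D=\KL,\\[3pt]
(1+\rho)\bigl(\epsilon^{d+3}+\epsilon^{-\dA/2}\mathcal E^{1/2}\bigr),&D=\chi^2.
\end{cases}
\]
Substitute this into \eqref{eq:main}, and use subadditivity of
$s\mapsto s^{1/(d+2)}$. Since $\epsilon^{-1/(d+2)}\le\Lambda$, and
$\mathcal E=\Ot(n_x^{-2\beta})$ by \ref{aux:model}, bounds (i)--(iv) follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The required rate is $\Lambda^{-(d+2)}$. For $D\ne\KL$, the hypothesis reads
$n_x^{-\beta/(d+2)}\lesssim\Lambda^{-(d+3+\dA/2)}$, which suffices in (i), (ii)
and (iv). For KL, $(\log\min(m,n_x))^{-2/(d+2)}\lesssim\Lambda^{-(d+3)}$, and the
remaining model term decays faster than any power of $n$.
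\end{proof}

\section{Auxiliary Results}\label{app:aux}
The following results are quoted from the literature.

\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item\label{aux:dual}
\emph{Duality} \citep{Blanchet2019,Ahmadi2012,Duchi2021}.
Let $P$ be a law on $\X$, and let $v:\X\to[0,B]$ be continuous. Take
$c(x,y)=\|x-y\|_2$ for $W_1$ and $c(x,y)=\mathbf 1\{x\ne y\}$ for TV. For these
two distances, for KL, and for $\chi^2$, respectively,
\begin{align}
\Rob(P,v)&=\sup_{u\ge0}[P\psi_u-u\rho],\qquad
\psi_u(x)=\min_{y\in\X}[v(y)+u\,c(x,y)],\label{eq:dualT}\\
\Rob(P,v)&=\sup_{u>0}\bigl[-u\log Pe^{-v/u}-u\rho\bigr],\label{eq:dualK}\\
\Rob(P,v)&=\sup_{u\in\mathbb R}\Bigl[u-\sqrt{(1+\rho)P(u-v)_+^2}\Bigr].
\label{eq:dualC}
\end{align}
The algorithm maximizes over bounded intervals, which gives the same values.
Indeed, $\Rob\ge0$, while the first two objectives are negative for $u>B/\rho$
and the third is negative outside $[0,2B(1+\rho)/\rho]$. The KL objective is
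extended to $u=0$ by continuity. For TV, the algorithm uses the variable
$t=\min v+u$ on $[0,B]$. The objective is then $P\min(v,t)-\rho(t-\min v)$, which
is nondecreasing for $t\le\min v$ and decreasing for $t\ge B$.

\item\label{aux:dkw}
\emph{DKW inequality} \citep{Massart1990}.
The empirical distribution function of $m$ i.i.d.\ variables satisfies
$\mathbb P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$. Hence
$\E\|F_m-F\|_\infty^2\le1/m$.

\item\label{aux:max}
\emph{Nemirovski's inequality} \citep{Dumbgen2010}.
For i.i.d.\ $X_1,\dots,X_m$, functions $f_1,\dots,f_M$, and a universal $C$,
\[
\E\max_{j\le M}\Bigl|\frac1m\sum_{i=1}^mf_j(X_i)-\E f_j(X_1)\Bigr|^2
\le\frac{C\log(2M)}m\,\E\max_{j\le M}f_j(X_1)^2.
\]

\item\label{aux:nets}
\emph{Covering numbers} \citep{Kolmogorov1961,Suzuki2019}.
For $0<u\le1$, the set $\mathcal L$ has a supremum-norm $u$-net of
log-cardinality $O(u^{-d})$. For $M,R\ge1$ and inputs bounded by $R$, every
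subset of $\mathcal G(J,W,S,M)$ has one of log-cardinality
$O(SJ\log(2WMR/u))$.

\item\label{aux:hornik}
\emph{Density of networks} \citep[Theorem~1]{Hornik1991}.
One-hidden-layer networks with a bounded nonconstant activation are dense in
$L^2(\mu)$ for every finite Borel measure $\mu$ on $\mathbb R^p$. The activation
$u_+-(u-1)_+$ shows that bounded ReLU networks are dense.

\item\label{aux:girsanov}
\emph{Time reversal and Girsanov's formula}
\citep{Haussmann1986,Karatzas1991}.
On a compact time interval in $(0,\infty)$, the reversed forward process is a
diffusion with unit noise and drift $y/2+s^q(t,y,x)$. Suppose that $Y$ and $Y'$
have unit noise, square-integrable initial laws $\mu$ and $\mu'$, and
nonanticipating drifts $b$ and $b'$ of at most linear growth in the running
maximum of the path. On a bounded interval, their path laws satisfy
\[
\KL(Y\Vert Y')=\KL(\mu\Vert\mu')+\frac12\,\E\int\|b(t,Y)-b'(t,Y)\|_2^2\,dt.
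\]
Scores with values in $H_{t,y}$ meet the growth condition away from $t=0$.

\item\label{aux:select}
\emph{Measurable selection} \citep[Proposition~7.33]{Bertsekas1978}.
Let $E$ be metrizable, $F$ compact metrizable, and $\Gamma\subset E\times F$
closed with nonempty sections. If $f$ is lower semicontinuous on $\Gamma$, a
minimizer of $f(z,\cdot)$ over the section at $z$ can be chosen as a Borel
function of $z$.

\item\label{aux:model}
\emph{Nominal transition estimation}
\citep[Theorems~4.1--4.2 and Lemmas~4.4--4.6]{Chen2026}.
Let Assumption~\ref{ass:reg} hold. Fit $\widehat P$ as in Section~\ref{sec:cdm},
with $(p,p')=(\dX,d)$, unit weights, resolution of order
$n_x^{1/(\dX+d+2\alpha)}$, and the mesh of Remark~4.3 in that paper. Then
\[
\mathcal E\lesssim n_x^{-2\alpha/(\dX+d+2\alpha)}(\log n_x)^{19}.
\]
We state this bound in the mean-square form in which \citet{Huang2026} import
it. The time scale of \citet{Chen2026} differs by a factor of four, and folding
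the output cannot increase the total variation error.
\end{enumerate}

\end{document}
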